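# Barely Random Metrical Task Systems via Compressed Beliefs: log n Bits Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much randomness an online algorithm needs in a metrical task system with $n$ states. An algorithm with $B$ random bits is a team of $k=2^B$ deterministic agents that pays its average cost. The best known general method needs order $n^2$ agents to match the randomized competitive ratio within a constant factor. We prove that $n$ agents suffice on every metric. More generally, $k$ agents lose a factor of at most $2+4(n-1)/k$, and the factor tends to one as $k/n$ grows. On every metric, some set of tasks forces a loss of $\Omega(1+n/k)$. Hence $\log_2 n\pm O(1)$ bits are necessary and sufficient for a constant loss over all task sets. When all tasks are allowed, $\lceil\log_2 n\rceil$ bits give the worst-case optimal ratio $O(\log^2 n)$, which closes the factor-two gap between the known bounds on the number of bits. Our team tracks the distribution of a randomized algorithm by error feedback, an idea also used in distributed learning with compressed beliefs.

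## I. Introduction

Many sequential decision problems charge both for the state a system occupies and for changing that state. Paging, power management, and expert advice with switching costs are examples. Metrical task systems [1] are the standard common model for them [2], [3].

Randomization helps greatly in this model. With $n$ states and arbitrary tasks, the deterministic competitive ratio is $2n-1$ on every metric [1]. The randomized ratio is $O(\log^2 n)$ [4], [5], and this is tight on some metrics [6]. These randomized algorithms draw fresh random bits for as long as they run. We consider *barely random* algorithms [7], which draw a fixed number of bits once, before the input begins. Such algorithms have been studied for list update [7], paging [8], the server problem [9], and search on a line [10].

The closest work is by Cosson and Massoulié [11]. They view a barely random algorithm as a team of $k$ deterministic agents, and prove that $k\ge n^2/\epsilon$ agents match any randomized algorithm within a factor $1+\epsilon$. Thus $\lceil 2\log_2 n\rceil$ bits give the ratio $O(\log^2 n)$. They also show that $\log_2 n-O(\log\log n)$ bits are necessary, and reach $\lceil\log_2 n\rceil$ bits on the uniform metric. For general metrics, this leaves open whether the required team size is about $n$ or about $n^2$. To our knowledge, their bound has not been improved. It gives nothing beyond the deterministic ratio when $k\le n$.

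We show that a team of linear size suffices. The general idea of tracking a belief by quantized updates is suggested by the work of Toghani and Uribe [12] on cooperative learning with compressed beliefs, which builds on error feedback [13], [14] and CHOCO-Gossip [15]. They leave beliefs unnormalized and compress only the discrepancy between a belief and its running surrogate. They then compare the result with a virtual uncompressed process, whose increments enter a Lyapunov recursion as an external input. This bounds the expected log-ratio of the two beliefs uniformly in time [12, Lemmas 2 and 3].

Here the virtual belief is the distribution of a randomized algorithm, the surrogate is the team, and a compressed message is the move of one agent. The Euclidean contraction assumed in [12] is unavailable, since no integer-valued operator contracts small vectors. Our main new step is a compression operator, with a matching Lyapunov function, for which every move decreases the function in proportion to the distance traveled.

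Several ingredients of this step are known. Tracking by a transport potential, with a reserve of mass at each point, is from [11]. We smooth that potential by a quadratic term in its dual, as in [16]. The quadratic term is the energy of the generalized resistive inverse of Coppersmith, Doyle, Raghavan, and Snir [17], who used that network to design random walks for online algorithms. Error feedback on individual edges has also been used to imitate fractional load balancing [18].

We make three contributions:

- We give an online rule that rounds any moving distribution on any $n$-point metric to $k$ equal atoms. It increases both the probability of each point and the total movement by a factor $O(1+n/k)$.
- We prove that the worst-case loss in competitive ratio from using $k$ agents is $\Theta(1+n/k)$ on every metric. This determines the required number of random bits up to an additive constant.
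- For unrestricted tasks, we determine the competitive ratio of $k$ agents within a constant factor of the randomized ratio when $k\ge n$, and within a factor $O(\log^2 n)$ for all $k$.

Section II gives the model, the algorithm, and the results. Section III proves the tracking guarantee, and Section IV derives the competitive ratios. Section V works out examples, and Section VI lists what remains open. The lemmas are proved in the Appendix.

**Notation:** Vectors are indexed by a set $X$ of $n\ge2$ points. We write $\chi_u$ for the unit vector at $u$, $\mathbf 1$ for the all-ones vector, and $H=\{r:\langle\mathbf 1,r\rangle=0\}$. Inequalities between vectors are entrywise, and $0\cdot\infty=0$.

## II. Problem Setup and Main Results

We first define task systems, teams, and virtual beliefs. We then construct the compression operator and the algorithm, and state the two theorems.

**Task System:** A task system consists of a metric $d$ on $X$, a starting point $s\in X$, and a set of allowed tasks. A task is a vector in $[0,\infty]^X$ with at least one finite entry. The system is *unrestricted* if every task is allowed. Let $D$ be the diameter and $\delta$ the smallest positive distance.

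At round $t\ge1$, an online algorithm sees a task $c^t$ and then chooses a point $\rho^t$, where $\rho^0=s$. It pays the movement cost $d(\rho^{t-1},\rho^t)$ and the service cost $c^t(\rho^t)$. Let $\mathrm{OPT}$ be the least total cost in hindsight. The algorithm is $\alpha$-competitive if, on every fixed input, its expected cost is at most $\alpha\,\mathrm{OPT}$ plus a constant independent of the input. We write $R_\infty$ for the infimum of such $\alpha$ over randomized algorithms.

**Teams and Random Bits:** A team of size $k$ consists of $k$ deterministic online algorithms, called agents. Its cost is the average of their costs, and $R_k$ is the infimum of the competitive ratios of such teams. Following a uniformly random agent gives a randomized algorithm with the same cost. In particular, algorithms with $B$ random bits are exactly teams of size $2^B$. A *configuration* is a vector $x\in\mathbb Z_{\ge0}^X$ with sum $k$, which counts the agents at each point.

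**Virtual Beliefs:** Given a randomized online algorithm, let $\nu^t$ be the distribution of $\rho^t$, so that $\nu^0=\chi_s$. We call $\nu^t$ the virtual belief. It is a deterministic function of $c^1,\dots,c^t$, so a team can follow it without using randomness.

Let $W(\nu,\nu')$ be the least expected distance over couplings of $\nu$ and $\nu'$, and put
$$V_T=\sum_{t=1}^T W(\nu^{t-1},\nu^t).$$
The expected movement cost of the algorithm is at least $V_T$, and its expected service cost is $\sum_t\langle c^t,\nu^t\rangle$. Define
$$\mathcal F=\{f\in\mathbb R^X:\ f(s)=0,\ \ f(u)-f(v)\le d(u,v)\text{ for all }u,v\}.$$
Taking expectations under a coupling shows that
$$|\langle f,\nu-\nu'\rangle|\le W(\nu,\nu')\qquad\text{for all }f\in\mathcal F.\tag{1}$$

**Network Structure:** For weights $w_{uv}\ge0$ on unordered pairs of distinct points, let
$$L=\sum_{\{u,v\}}\frac{w_{uv}}{d(u,v)}(\chi_u-\chi_v)(\chi_u-\chi_v)^\top .$$
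We fix the weights given by the next lemma. It is a form of the generalized resistive inverse of [17], and also a case of the Kiefer–Wolfowitz theorem [19]. Appendix A includes the short proof.

**Lemma 1 (Resistive network).** *There are nonnegative weights with $\sum_{\{u,v\}}w_{uv}=n-1$ such that*
$$(h(u)-h(v))^2\le d(u,v)\,h^\top Lh\qquad\text{for all }h\in\mathbb R^X\text{ and }u,v\in X.\tag{2}$$

In electrical terms, every effective resistance is at most the corresponding distance. Fix a parameter $\lambda>1$ and set
$$b(u)=\frac\lambda2\sum_{v\ne u}w_{uv},\qquad M=k+\lambda(n-1),\qquad \omega=1-\frac1\lambda .\tag{3}$$
We call $b$ the *reserve*. Its total mass is $\lambda(n-1)$. Therefore, for any configuration $x$ and distribution $\nu$, the *residual* $x+b-M\nu$ lies in $H$.

**Compression Operator:** For $r\in H$, define
$$J_r(f)=\langle f,r\rangle-\frac\lambda4f^\top Lf,\qquad \Phi(r)=\max_{f\in\mathcal F}J_r(f).\tag{4}$$
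The set $\mathcal F$ is compact and convex, and (2) makes $J_r$ strictly concave on it. So the maximizer $f_r$ is unique. Taking $f=0$ shows that $\Phi\ge0$.

If $r\le b$, let $Q(r)=0$. Otherwise, take a point $u$ with $r(u)>b(u)$ and a point $v\ne u$ with
$$f_r(u)-f_r(v)=d(u,v),\tag{5}$$
and let $Q(r)=\chi_u-\chi_v$. Lemma 2 below shows that such a $v$ exists. All ties are broken by a fixed order.

**Main Algorithm:** The team compresses its residual against the unnormalized belief $M\nu^t$ and carries out the resulting move:
$$x\leftarrow x-Q(x+b-M\nu^t).\tag{6}$$
Whatever $Q$ omits stays in the residual and is fed back at the next call.

> **Algorithm 1: Team Tracking with Error Feedback**
>
> **Input:** metric $(X,d)$, start $s$, team size $k$, parameter $\lambda>1$
>
> 1. Compute $b$ and $M$ from (3), and set $x:=k\chi_s$.
> 2. **For** $t=1,2,\dots$:
>    - Receive $\nu^t$.
>    - **While** $Q(x+b-M\nu^t)=\chi_u-\chi_v\neq0$, move one agent from $u$ to $v$ and update $x$ by (6).
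>    - Output $x^t:=x$, and serve task $t$ from this configuration.

Let $m_t$ be the total length of the moves made in round $t$. Our first result holds for any sequence of distributions.

**Theorem 1 (Tracking).** *Let $k\ge1$, $\lambda>1$, and $\nu^0=\chi_s$. Algorithm 1 is well defined and makes finitely many moves in each round. For every $T\ge1$,*
$$x^T\le M\nu^T\qquad\text{and}\qquad\sum_{t=1}^Tm_t\le\frac M\omega\big(V_T+\min\{D,V_T\}\big).$$

We prove Theorem 1 in Section III. To state its consequences, write
$$a=\frac{n-1}k,\qquad \kappa=\big(\sqrt a+\sqrt{1+a}\big)^2\le2+4a .$$

**Theorem 2 (Price of Limited Randomness).**

*(a) For every task system, every $k\ge1$, and every randomized online algorithm, there is a team of size $k$ with the following property. On any input where the algorithm has expected cost $E$, the team pays at most $\kappa\,(E+\min\{D,E\})$. In particular,*
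$$R_k\le\kappa R_\infty .$$

*(b) On every $n$-point metric, there is a set of $n$ tasks for which*
$$R_\infty\le2\qquad\text{and}\qquad R_k\ge\frac12\Big(1+\frac nk\Big)\quad\text{for all }k\ge1.$$

Thus, on every metric, the worst-case loss $R_k/R_\infty$ over task sets lies between $\frac14(1+n/k)$ and $4(1+n/k)$.

**Corollary 1 (Number of Random Bits).** *Fix an $n$-point metric and $2\le C\le n$. Let $B^\star$ be the least $B$ such that $R_{2^B}\le CR_\infty$ for every task system on this metric. Then*
$$\log_2(n/C)-2\ \le\ B^\star\ \le\ \lceil\log_2(n/C)\rceil+4 .$$
*Moreover, for $0<\epsilon\le1$, every $k\ge8n/\epsilon^2$ satisfies $R_k\le(1+\epsilon)R_\infty$.*

**Corollary 2 (Unrestricted Tasks).** *Every unrestricted task system satisfies*
$$\max\Big\{R_\infty,\frac{2n-1}k\Big\}\le R_k\le\kappa R_\infty=O\Big(\big(1+\tfrac nk\big)\log^2n\Big).$$
*With $\lceil\log_2n\rceil$ random bits, the ratio is at most $(3+2\sqrt2)R_\infty=O(\log^2n)$. For $0<\epsilon\le1$ and $k\ge2n/\epsilon$, there is a team of size $k$ with service cost at most $(1+\epsilon)\mathrm{OPT}$ and movement cost $O(\log^2n)\,\mathrm{OPT}$, up to additive constants.*

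**Interpretation of the Bounds:** Table I compares these results with [11]. In Corollary 2, the lower bound is the known one, and the upper bound is new. Together they show that $\sigma\log_2n$ bits give the ratio $n^{1-\sigma+o(1)}$ on every metric, for each $\sigma\in[0,1]$. The cheapest agent pays at most the team average, so $\lceil\log_2n\rceil$ bits of advice for the entire input also give the ratio $O(\log^2n)$.

*Table I. Guarantees on a general $n$-point metric.*

| | Loss with $k$ agents, worst task set | Bits for ratio $O(\log^2n)$, unrestricted tasks |
|---|---|---|
| Upper bound from [11] | $1+n^2/k$ | $\lceil2\log_2n\rceil$ |
| Upper bound here | $\kappa\le2+4(n-1)/k$ | $\lceil\log_2n\rceil$ |
| Lower bound | $(1+n/k)/4$, Theorem 2(b) | $\log_2n-O(\log\log n)$, [11] |

## III. Tracking Analysis

The proof of Theorem 1 uses $\Phi$ as a Lyapunov function for the residual. We first need to know that a point with too many agents always has somewhere to send one.

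**Lemma 2 (Existence of a move).** *If $r\in H$ and $r(u)>b(u)$, then some $v\ne u$ satisfies (5).*

The next lemma takes the place of the contraction assumption on the compressor in [12].

**Lemma 3 (Descent).** *If $r\in H$ and $u\ne v$ satisfy (5), then*
$$\Phi(r-\chi_u+\chi_v)\le\Phi(r)-\omega\,d(u,v).$$

The last lemma limits how far $\Phi$ can fall below its initial value.

**Lemma 4 (Initial residual).** *Let $r^0=k\chi_s+b-M\chi_s$ and $f^0=d(s,\cdot)$. For every configuration $x$ and distribution $\nu$,*
$$\Phi(r^0)-\Phi(x+b-M\nu)\le M\langle f^0,\nu\rangle .$$

These lemmas are proved in Appendices B, C, and D.

*Proof of Theorem 1.* Consider a call to $Q$ in round $t$, with residual $r=x+b-M\nu^t$. The condition $r(u)>b(u)$ is equivalent to $x(u)>M\nu^t(u)$. Since $x(u)$ is an integer, this condition implies $x(u)\ge1$. So there is an agent at $u$ to move, and Lemma 2 supplies its destination. Hence $x$ remains a configuration.

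By Lemma 3, each move lowers $\Phi$ by at least $\omega\delta$. As $\Phi\ge0$, the loop ends. At that point $r\le b$, that is, $x^t\le M\nu^t$. This proves the first claim.

Put $x^0=k\chi_s$ and $r^t=x^t+b-M\nu^t$. At the start of round $t$, the residual changes from $r^{t-1}$ to $r^{t-1}+\xi^t$, where
$$\xi^t=M(\nu^{t-1}-\nu^t)$$
is the input from the virtual process. By (4) and (1),
$$\Phi(r^{t-1}+\xi^t)\le\Phi(r^{t-1})+\max_{f\in\mathcal F}\langle f,\xi^t\rangle\le\Phi(r^{t-1})+M\,W(\nu^{t-1},\nu^t).$$
Applying Lemma 3 to each move of the round gives
$$\Phi(r^t)\le\Phi(r^{t-1})-\omega\,m_t+M\,W(\nu^{t-1},\nu^t).\tag{7}$$
We sum (7) over $t\le T$ and apply Lemma 4:
$$\omega\sum_{t=1}^Tm_t\le MV_T+M\langle f^0,\nu^T\rangle .$$
Clearly $\langle f^0,\nu^T\rangle\le D$. Also $f^0\in\mathcal F$ and $\langle f^0,\nu^0\rangle=0$, so (1) gives
$$\langle f^0,\nu^T\rangle=\sum_{t=1}^T\langle f^0,\nu^t-\nu^{t-1}\rangle\le V_T .$$
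This proves the second claim. ∎

**Remark 1 (Sharpness of $M$).** Theorem 1 allows any $M>k+n-1$, and this threshold cannot be lowered, even for a single distribution. Choose positive integers $p(u)$ with sum $k+n-1$, and let $\nu=p/(k+n-1)$. If $M<k+n-1$, then $x\le M\nu$ forces $x(u)\le p(u)-1$ for all $u$. This leaves room for only $k-1$ agents.

## IV. Competitive Analysis

We now transfer the guarantee of the virtual process to the team, and show that the resulting loss has the right order.

*Proof of Theorem 2(a).* Run Algorithm 1 on the virtual beliefs of the given algorithm. The position of each agent at round $t$ depends only on $c^1,\dots,c^t$, so each agent is a deterministic online algorithm.

Let $S=\sum_t\langle c^t,\nu^t\rangle$, so that $S+V_T\le E$. By Theorem 1, the service cost of the team is
$$\frac1k\sum_t\langle c^t,x^t\rangle\le\frac MkS.\tag{8}$$
An agent that moves several times in one round pays only the distance between its first and last positions. By the triangle inequality, the movement cost of the team is therefore at most
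$$\frac1k\sum_tm_t\le\frac M{k\omega}\big(V_T+\min\{D,V_T\}\big).\tag{9}$$
Since $\omega<1$, the total cost is at most $\frac M{k\omega}(E+\min\{D,E\})$. Writing $\lambda=1+\tau$, we have
$$\frac M{k\omega}=\frac{(1+\tau)(1+a+a\tau)}\tau=1+2a+a\tau+\frac{1+a}\tau .$$
For $\tau=\sqrt{(1+a)/a}$, this equals $1+2a+2\sqrt{a(1+a)}=\kappa$. The term $\kappa D$ does not depend on the input, so $R_k\le\kappa R_\infty$. ∎

*Proof of Theorem 2(b).* Allow the $n$ tasks
$$c_u=\delta\Big(\chi_u+\frac1n\mathbf 1\Big),\qquad u\in X.$$
Every point costs at least $\delta/n$ in each round, so $\mathrm{OPT}\ge\delta T/n$ on inputs of length $T$. The algorithm that moves to a uniformly random point and stays there has expected cost at most $D+2\delta T/n$. It follows that $R_\infty\le2$, and also that $\mathrm{OPT}\le D+2\delta T/n$.

Now fix a team of size $k$. In each round, issue the task $c_u$, where $u$ is the current position of the first agent. The team is deterministic, so this defines a fixed input. Every agent pays at least $\delta/n$ per round. The first agent pays at least $\delta$ more, whether it stays or moves. If the team is $\alpha$-competitive with additive constant $A$, then
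$$\delta T\Big(\frac1n+\frac1k\Big)\le\alpha\Big(D+\frac{2\delta T}n\Big)+A .$$
Letting $T\to\infty$ gives $\alpha\ge\frac12(1+n/k)$. ∎

*Proof of Corollary 1.* The factor $\kappa$ increases with $a$, and $\kappa^{1/2}-\kappa^{-1/2}=2\sqrt a$. So for any $C>1$,
$$\kappa\le C\iff k\ge\frac{4C}{(C-1)^2}\,(n-1).\tag{10}$$
For $C\ge2$ we have $C-1\ge C/2$, so $k\ge16n/C$ suffices. This gives the upper bound on $B^\star$. For $C=1+\epsilon\le2$, the condition $k\ge8n/\epsilon^2$ suffices.

Conversely, suppose that $R_k\le CR_\infty$ for the tasks of Theorem 2(b). Then $\frac12(1+n/k)\le2C$, so $k\ge n/(4C)$. ∎

*Proof of Corollary 2.* We use two published facts about the unrestricted system on any $n$-point metric:

1. The deterministic competitive ratio is $2n-1$ [1].
2. Some randomized algorithm has expected service cost at most $\mathrm{OPT}$ and expected movement cost $O(\log^2n)\,\mathrm{OPT}$, up to additive constants [5, Corollary 1.4].

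A team is a randomized algorithm, so $R_k\ge R_\infty$. Its first agent pays at most $k$ times the team average, so the first fact gives $kR_k\ge2n-1$. The upper bound follows from Theorem 2(a) and the second fact. For $k\ge n$ we have $a<1$, and hence $\kappa<3+2\sqrt2$.

For the last claim, apply (8) and (9) with $\lambda=2$ to the algorithm of the second fact. Then $M/k=1+2a\le1+\epsilon$ and $M/(k\omega)\le4$. ∎

## V. Examples

This section gives explicit networks for some common topologies and illustrates the role of the quadratic term. The proofs above do not depend on it.

**Paths and Trees:** Let $X$ be the vertex set of a weighted tree. Put $w_{uv}=1$ on the tree edges and zero elsewhere. Inequality (2) is then the Cauchy–Schwarz inequality along the path from $u$ to $v$. The reserve at a vertex is $\lambda/2$ times its degree.

**Rings, Square Tori, and Complete Graphs:** These graphs are regular and edge-transitive. If there are $N$ edges of unit length, put $w_{uv}=(n-1)/N$ on each edge. By Foster's theorem and symmetry, each edge then has effective resistance one. The triangle inequality for effective resistance gives (2); see [20] for both facts. The reserve is $\lambda(n-1)/n<\lambda$ at every vertex, whatever the degree.

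**Effect of the Quadratic Term:** Without this term, $\Phi$ is the transport cost of the residual, which is the potential used in [11]. Consider a vertex $u$ of degree $\Delta\ge4$ in a triangle-free graph. Let the residual be $\Delta/4$ at $u$ and $-1/4$ at each neighbor. Its transport cost is $\Delta/4$. Moving one agent from $u$ to any neighbor *raises* this cost to $\Delta/4+1/2$, because the agent overshoots a small deficit.

The analysis in [11] avoids such cases by placing a reserve of at least $n$ agents' mass at every point, for a total of at least $n^2$. In (4), the network absorbs the overshoot at a cost of at most $d(u,v)/\lambda$. A total reserve of $\lambda(n-1)$ is then enough.

**Team Size:** By (10), $8n$ agents give a loss of at most $2$, and $440n$ agents give a loss of at most $1.1$. For $n=2^{10}$, a loss of $2$ takes $13$ random bits, compared with $20$ in [11].

## VI. Conclusions and Future Work

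We treated a team of agents as a compressed copy of the distribution of a randomized algorithm and updated it by error feedback. On every metric, the worst-case price of using $k$ agents is $\Theta(1+n/k)$. A team of linear size therefore matches full randomization within a constant factor.

Three finer questions remain open. First, for unrestricted tasks and $k<n$, the bounds of Corollary 2 differ by a factor of up to $O(\log^2n)$. This amounts to $O(\log\log n)$ random bits, and we do not know whether $R_k=\Theta(n/k+R_\infty)$. Second, for $k\gg n$ our loss is $1+O(\sqrt{n/k})$. The bound $1+n^2/k$ of [11] is better once $k$ exceeds roughly $n^3/4$, and we do not know whether $1+O(n/k)$ is attainable. Third, our bound on the number of moves in a round grows with $D/\delta$, so we make no claim of polynomial running time.

## Appendix

### A. Proof of Lemma 1

For each pair $e=\{u,v\}$, let $z_e=(\chi_u-\chi_v)/\sqrt{d(u,v)}$, with either sign. These vectors span $H$, which has dimension $n-1$. Regard $L(w)=\sum_ew_ez_ez_e^\top$ as an operator on $H$.

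Choose $w$ to maximize $\det L(w)$ over the compact set of nonnegative weights with sum $n-1$. Equal weights give a positive determinant, so $L=L(w)$ is positive definite on $H$.

Fix a pair $e$. For $0\le\tau\le1$, the operator $(1-\tau)L+\tau(n-1)z_ez_e^\top$ also comes from feasible weights. The derivative of its log-determinant at $\tau=0$ is therefore nonpositive:
$$\operatorname{tr}\Big(L^{-1}\big((n-1)z_ez_e^\top-L\big)\Big)=(n-1)\big(z_e^\top L^{-1}z_e-1\big)\le0 .$$
For $h\in H$, the Cauchy–Schwarz inequality now gives
$$\frac{(h(u)-h(v))^2}{d(u,v)}=\langle z_e,h\rangle^2\le(z_e^\top L^{-1}z_e)(h^\top Lh)\le h^\top Lh .$$
Adding a constant to $h$ changes neither side of (2), so (2) holds on all of $\mathbb R^X$. ∎

### B. Proof of Lemma 2

We record two facts that are also used in the next two proofs. Expanding (4) gives, for all $f$ and $h$,
$$J_r(f+h)=J_r(f)+\Big\langle r-\frac\lambda2Lf,\,h\Big\rangle-\frac\lambda4h^\top Lh.\tag{11}$$
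For $f\in\mathcal F$, the Lipschitz condition and (3) give
$$\frac\lambda2(Lf)(u)=\frac\lambda2\sum_{v\ne u}w_{uv}\frac{f(u)-f(v)}{d(u,v)}\le b(u).\tag{12}$$

Suppose that $r(u)>b(u)$ but $f_r(u)-f_r(v)<d(u,v)$ for every $v\ne u$. Then $g=f_r+\tau\chi_u$ is 1-Lipschitz for all small $\tau>0$. By (11) and (12),
$$J_r(g)-J_r(f_r)\ge\tau\big(r(u)-b(u)\big)-\frac\lambda4\tau^2L_{uu},$$
which is positive for small $\tau$. Since $r\in H$ and $L\mathbf 1=0$, the function $g-g(s)\mathbf 1\in\mathcal F$ has the same value of $J_r$ as $g$. This contradicts the maximality of $f_r$. ∎

### C. Proof of Lemma 3

Let $r'=r-\chi_u+\chi_v$ and $\ell=d(u,v)$. Take any $g\in\mathcal F$, and write $h=g-f_r$ and $\theta=h(v)-h(u)$.

The function $f_r$ maximizes $J_r$ on the convex set $\mathcal F$, so $\langle r-\frac\lambda2Lf_r,h\rangle\le0$. By (11) and then (2),
$$J_r(g)\le\Phi(r)-\frac\lambda4h^\top Lh\le\Phi(r)-\frac{\lambda\theta^2}{4\ell}.$$
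By (5), we have $g(v)-g(u)=-\ell+\theta$. Hence
$$J_{r'}(g)=J_r(g)+g(v)-g(u)\le\Phi(r)-\ell+\theta-\frac{\lambda\theta^2}{4\ell}\le\Phi(r)-\ell+\frac\ell\lambda ,$$
where the last step maximizes the quadratic at $\theta=2\ell/\lambda$. Taking the maximum over $g\in\mathcal F$ gives $\Phi(r')\le\Phi(r)-\omega\ell$. ∎

### D. Proof of Lemma 4

We first show that $f^0$ maximizes $J_{r^0}$ on $\mathcal F$. For $g\in\mathcal F$, the difference $h=g-f^0$ satisfies $h\le0$ and $h(s)=0$. Also, $r^0(u)=b(u)$ for $u\ne s$. By (12),
$$\Big\langle r^0-\frac\lambda2Lf^0,\,h\Big\rangle=\sum_{u\ne s}\Big(b(u)-\frac\lambda2(Lf^0)(u)\Big)h(u)\le0 .$$
So (11) gives $J_{r^0}(g)\le J_{r^0}(f^0)$, and thus $\Phi(r^0)=J_{r^0}(f^0)$.

Now let $r=x+b-M\nu$. Using $f^0(s)=0$ and $\langle f^0,x\rangle\ge0$, we obtain
$$\Phi(r)\ge J_r(f^0)=\Phi(r^0)+\langle f^0,r-r^0\rangle=\Phi(r^0)+\langle f^0,x-M\nu\rangle\ge\Phi(r^0)-M\langle f^0,\nu\rangle .$$
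This is the claimed inequality. ∎
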